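# Dimension Thresholds for the Strong Zangwill Qualification in Multiobjective Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

Barilla, Caristi, and Puglisi derived strong Karush-Kuhn-Tucker (KKT) conditions from the strong Zangwill constraint qualification (SZCQ). We ask how many variables a problem with $p\ge2$ objectives of class $C^k$ needs if SZCQ is to hold over a whole Pareto front of positive $(p-1)$-dimensional measure. We impose a nondegeneracy condition that is automatic for convex constraints. With at most $k(p-1)$ variables, SZCQ holds only on a null set of Pareto values. This is sharp when $(k-1)(p-1)\ge2$: with one more variable, we construct a problem whose front is a curved simplex and whose efficient solutions all satisfy SZCQ. For two Lipschitz or $C^1$ objectives the threshold is exactly three. In the remaining cases we determine it to within one. For the weaker qualification defined by contingent cones, the threshold is always $k(p-1)+1$.

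## 1. Preliminaries and Introduction

We begin with the notation and the standard facts that the proofs require; see [1–3].

The closed unit ball of $\mathbb R^n$ is $\mathbb B$, and $\mathcal H^s$ is the $s$-dimensional Hausdorff measure. For $A\subseteq\mathbb R^n$, let $\operatorname{cone}(A)$ be the convex cone generated by $A\cup\{0\}$, and put
$$A^-:=\{d\mid\langle d,a\rangle\le0\ \ \forall a\in A\},\qquad A^s:=\{d\mid\langle d,a\rangle<0\ \ \forall a\in A\}.$$
The cone of feasible directions and the contingent cone at $x\in A$ are
$$\begin{aligned}D(A,x)&:=\{d\mid\exists\delta>0:\ x+\varepsilon d\in A\ \ \forall\varepsilon\in(0,\delta)\},\\ C(A,x)&:=\{d\mid\exists\varepsilon_\nu\downarrow0,\ \exists d_\nu\to d:\ x+\varepsilon_\nu d_\nu\in A\}.\end{aligned}$$
Always $\overline{D(A,x)}\subseteq C(A,x)$. We write $\varphi^0(x;d)$ and $\partial_c\varphi(x)$ for the Clarke directional derivative and subdifferential.

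**Theorem 1** ([1, 3]).

(i) *If $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz, then $\partial_c\varphi(x)$ is a nonempty compact convex set with support function $\varphi^0(x;\cdot)$, and $\partial_c\varphi$ has closed graph. Adding a $C^1$ function to $\varphi$ translates $\partial_c\varphi(x)$ by its gradient.*

(ii) *A locally Lipschitz map $\mathbb R^\ell\to\mathbb R^p$, $\ell\ge1$, sends the set of points where its derivative is zero or does not exist to an $\mathcal H^\ell$-null set.*

Our subject is the problem
$$\text{(MOSIP)}\qquad \inf\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad g_t(x)\le0,\ \ t\in T,\quad x\in\mathbb R^n,$$
where all functions are real valued and locally Lipschitz, $T$ is arbitrary, and $p\ge2$. Put $I:=\{1,\dots,p\}$ and $m:=p-1$, and let $M$ be the feasible set. A point $\hat x\in M$ is *efficient* if no $x\in M$ has $f(x)\le f(\hat x)$ componentwise and $f(x)\ne f(\hat x)$. The values of the efficient solutions form the *Pareto front*. For $\hat x\in M$, set
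$$F_{\hat x}:=\bigcup_{i\in I}\partial_cf_i(\hat x),\qquad G_{\hat x}:=\bigcup_{t:\,g_t(\hat x)=0}\partial_cg_t(\hat x),$$
$$Q^i(\hat x):=\{x\in M\mid f_l(x)\le f_l(\hat x)\ \ \forall l\ne i\}.$$

**Definition 2.** At $\hat x\in M$ we consider the conditions
$$\begin{aligned}\text{SZCQ:}&\quad G_{\hat x}^-\subseteq\bigcap_{i\in I}\overline{D(Q^i(\hat x),\hat x)},\\ \text{SACQ:}&\quad G_{\hat x}^-\subseteq\bigcap_{i\in I}C(Q^i(\hat x),\hat x),\\ \mathfrak A\text{:}&\quad F_{\hat x}^-\setminus\{0\}\subseteq\bigcup_{i\in I}(\partial_cf_i(\hat x))^s.\end{aligned}$$
We call $\hat x$ *nondegenerate* if $M\subseteq\hat x+\operatorname{span}(G_{\hat x}^-)$.

The first and third conditions are those of [4]. The second is the Abadie-type weakening of the first.

Nondegeneracy holds at every feasible point when the constraints are convex. It also holds when $G_{\hat x}$ is compact and $G^s_{\hat x}\ne\emptyset$, in particular when no constraint is active. Some such assumption is needed below, because the redundant constraints $-|x-t|\le0$, $t\in\mathbb R^n$, make $G_{\hat x}^-=\{0\}$ and SZCQ trivially true everywhere.

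Barilla et al. [4, Theorem 8] proved that an efficient solution satisfying SZCQ and $\mathfrak A$ has KKT multipliers that are positive for all objectives. The sets $Q^i$ go back to Maeda [5]. Other strong KKT theorems for MOSIP are due to Kanzi [6], Goberna and Kanzi [7], and Tung [8]. These theorems concern a single solution. We know of no earlier estimate of how much of a Pareto front SZCQ can cover. Our lower bounds concern SZCQ and SACQ only. They do not apply to the qualification in [7] whose left-hand side is $F_{\hat x}^-\cap G_{\hat x}^-$.

For an integer $k\ge1$, let $n_Z(k,p)$ be the least $n$ for which some MOSIP with $C^k$ objectives has the following two properties: its Pareto front has positive $\mathcal H^{p-1}$ measure, and every efficient solution is nondegenerate and satisfies SZCQ. Define $n_A(k,p)$ in the same way with SACQ.

**Theorem 3** (dimension thresholds). *Let $p\ge2$ and $k\ge1$.*

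(i) *$n_Z(k,p)=k(p-1)+1$ whenever $(k-1)(p-1)\ge2$, and $n_Z(1,2)=3$. In all cases,*
$$k(p-1)+1\le n_Z(k,p)\le k(p-1)+2.$$

(ii) *$n_A(k,p)=k(p-1)+1$ in all cases.*

(iii) *The assertions for $k=1$ remain true for locally Lipschitz objectives, with or without the further requirement that $\mathfrak A$ hold at every efficient solution.*

The lower bounds use the covering argument of Sard's theorem [9] and, in the plane, the idea behind Moore's triod theorem [10]. The examples use the Cantor-set scheme of Whitney [11]; see [12] for vector-valued versions. The closest construction known to us is that of Alberti, Bianchini, and Crippa [13], whose maps have many level sets containing triods.

SZCQ asks for more than these examples provide. Straight segments must leave each of a continuum of points in a dense set of directions, and prescribed objectives must stay below their initial values along them. Keeping such segments apart is a problem akin to tripod packing [14]. We instead let them cross. At each scale they are projections of rational lines in $\mathbb R^{n+m}$, they come close only where their lifts do, and a linear map on $\mathbb R^{n+m}$ supplies consistent objective values at the crossings.

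Section 2 gives the consequences of the two qualifications, including the lower bounds. Section 3 contains the constructions and the proof of Theorem 3.

## 2. Necessary Conditions

If $\hat x$ is efficient, the definitions give
$$f_i\ge f_i(\hat x)\ \text{ on }Q^i(\hat x),\qquad f_i\le f_i(\hat x)\ \text{ on }Q^l(\hat x)\quad(l\ne i).\tag{1}$$
We first strengthen [4, Theorem 8]. This explains why we study SACQ alongside SZCQ, and why $\mathfrak A$ is not imposed on smooth objectives.

**Theorem 4** (strong KKT condition with arbitrary weights). *Let $\hat x$ be efficient and satisfy SACQ. If $\mathfrak A$ holds or $\operatorname{cone}(G_{\hat x})$ is closed, then*
$$0\in\sum_{i=1}^p\alpha_i\partial_cf_i(\hat x)+\operatorname{cone}(G_{\hat x})\qquad\text{for all }\alpha_1,\dots,\alpha_p>0.$$
*If $\mathfrak A$ holds and the objectives are Clarke regular at $\hat x$, then $G_{\hat x}^-=\{0\}$.*

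*Proof.* Put $K:=\operatorname{cone}(G_{\hat x})$. By (1) and SACQ, $f_i^0(\hat x;d)\ge0$ for all $i\in I$ and $d\in G_{\hat x}^-$. Strict separation therefore gives points $\xi_i\in\partial_cf_i(\hat x)\cap(-\overline K)$. This settles the case of closed $K$.

Under $\mathfrak A$, the same inequalities give $F_{\hat x}^-\cap G_{\hat x}^-=\{0\}$. Thus no hyperplane separates $\operatorname{conv}(F_{\hat x})$ from $-\operatorname{ri}K$, and some convex combination $\sum\gamma_i\xi_i'$ with $\xi_i'\in\partial_cf_i(\hat x)$ lies in $-\operatorname{ri}K$. For small $\varepsilon>0$, the vector
$$\varepsilon\sum_i\gamma_i\xi_i'+\sum_i(\alpha_i-\varepsilon\gamma_i)\xi_i$$
belongs both to $\sum\alpha_i\partial_cf_i(\hat x)$ and to $-\operatorname{ri}K-\overline K\subseteq-K$.

For regular objectives, the second inequality in (1) gives $f_i^0(\hat x;d)=f_i'(\hat x;d)\le0$ on $G_{\hat x}^-$. Hence $G_{\hat x}^-=F_{\hat x}^-\cap G_{\hat x}^-=\{0\}$. $\square$

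Let $S_Z\subseteq S_A$ be the sets of nondegenerate efficient solutions satisfying SZCQ and SACQ, respectively.

**Theorem 5** (size of the set of qualified values).

(i) *$\mathcal H^n(f(S_A))=0$.*

(ii) *If $f$ is of class $C^k$, then $\mathcal H^{n/k}(f(S_A))=0$.*

(iii) *If $n\le2$, then $f(S_Z)$ is at most countable.*

*Proof.* After a translation, the affine hull of $M$ is a linear space $L$. We may assume $\dim L\ge1$. For $x\in S_A$, SACQ gives $G_x^-\subseteq L$, and nondegeneracy shows that this convex cone has interior in $L$.

Suppose that $f_i(x+v)-f_i(x)=\pi(v)+o(|v|^s)$ for $v\in L$, where $\pi$ is a homogeneous polynomial of degree $s\ge1$ on $L$. By (1) and SACQ, both $\pi\ge0$ and $\pi\le0$ hold on $G_x^-$. Hence $\pi=0$.

(i) Taking $s=1$, the derivative of $f|_L$ vanishes at each point of $S_A$ where it exists. Apply Theorem 1(ii), noting that $\dim L\le n$.

(ii) By induction on $s$, the derivatives of $f|_L$ of orders $1,\dots,k$ vanish on $S_A$. Thus $|f(x')-f(x)|=o(|x'-x|^k)$ uniformly on each bounded part of $S_A$. Such a part splits into $O(\rho^{-n})$ sets of diameter at most $\rho$, whose images have diameter $o(\rho^k)$. The sum of the $(n/k)$th powers of these diameters tends to zero with $\rho$.

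(iii) If $\dim L=1$, the cones of feasible directions are closed. SZCQ and (1) then make $f$ equal to $f(x)$ on an open interval of $L$, for each $x\in S_Z$. Only countably many values can arise in this way.

Now let $L=\mathbb R^2$, and fix $i\ne l$. For $x\in S_Z$, choose four disjoint closed arcs $U_1,V_1,U_2,V_2$ of the unit circle inside $G_x^-$. We take them of positive length, with rational end angles, and in this counterclockwise order within an open half circle. By SZCQ, there are vectors $u_j(x)\in U_j$ and $v_j(x)\in V_j$ and a rational $\delta>0$ with
$$x+[0,\delta]u_j(x)\subseteq Q^i(x),\qquad x+[0,\delta]v_j(x)\subseteq Q^l(x)\qquad(j=1,2).$$
The arcs and $\delta$ divide $S_Z$ into countably many classes.

Let $x,x'$ be in one class, and let $\alpha_1<\beta_1<\alpha_2<\beta_2<\alpha_1+\pi$ be the angles of $u_1(x),v_1(x'),u_2(x),v_2(x')$. The cones generated by
$$\{u_1(x),-v_1(x')\},\qquad\{u_2(x),-v_2(x')\},\qquad\{u_2(x),-v_1(x')\}$$
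occupy the angles $[\beta_1-\pi,\alpha_1]$, $[\beta_2-\pi,\alpha_2]$, and $[\alpha_2,\beta_1+\pi]$. They therefore cover the plane. So for some $j,j'$ there is a point
$$z=x+su_j(x)=x'+s'v_{j'}(x'),\qquad 0\le s,s'\le c|x-x'|,$$
where $c$ depends only on the arcs. If $c|x-x'|\le\delta$, then (1) gives $f_i(x)\le f_i(z)\le f_i(x')$. By symmetry, $f_i(x)=f_i(x')$.

Thus $f_i$ is locally constant on each class and takes countably many values on $S_Z$. This holds for every $i$. $\square$

## 3. Sufficient Conditions

Fix $k\ge1$ and $n\ge2$. Define $\iota:\mathbb R^m\to\mathbb R^p$ by $\iota(y):=(y,-\sum_ly_l)$, and put
$$P:=\iota([0,1]^m),\qquad c_i:=pe_i-(1,\dots,1),\qquad W:=\Big\{y\in[-p,p^2]^p\ \Big|\ \sum_ly_l\ge0\Big\},$$
where $e_i$ are the coordinate vectors of $\mathbb R^p$. Then $P\subseteq[-m,1]^p$, and the convex set $W$ contains $0$, $P$, and every $pc_i$.

A *direction system* is a sequence of pairwise linearly independent unit vectors $d_j\in\mathbb R^n$ with labels $i_j\in I$, such that $\{d_j\mid i_j=i\}$ is dense in the unit sphere for each $i$. For $J\ge2$, put
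$$\kappa(J):=\tfrac13\min\{\operatorname{dist}(d_j,\mathbb Rd_{j'})\mid j,j'\le J,\ j\ne j'\}.$$
These numbers lie in $(0,1/3]$, are nonincreasing, and tend to zero.

**Definition 6.** Given a direction system and $J\ge2$, write $\kappa=\kappa(J)$. A *block of order $J$* consists of an integer $b\ge2$, a number $r\in(0,1/8]$, a finite set $\Gamma\subset\frac\kappa2\mathbb B$, and a $C^\infty$ map $\varphi:\mathbb R^n\to W$ vanishing outside $2\mathbb B$, such that:

- (B1) $br^k\ge2$, and the balls $a+3r\mathbb B$, $a\in\Gamma$, are disjoint;
- (B2) $\varphi$ is constant on each ball $a+\kappa r\mathbb B$, and $P=\bigcup_{a\in\Gamma}(\varphi(a)+b^{-1}P)$.

Put $\eta:=4p^2/b$. The block is of *type A* or *type Z* if the corresponding condition holds for all $a\in\Gamma$, $j\le J$, and $l\ne i_j$:

- (A) $\varphi$ is constant on $a+r\mathbb B$, and $\varphi_l(d_j/2)\le\varphi_l(a)-\eta$;
- (Z) for every $x\in a+\kappa r\mathbb B$,
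$$\varphi_l(x+td_j)\le\varphi_l(a)\ \ (0\le t\le1),\qquad\varphi_l(x+td_j)\le\varphi_l(a)-\eta\ \ (r\le t\le1).$$

**Lemma 7.** *If $n>km$, every direction system has blocks of type A of all orders.*

*Proof.* Take $b$ large and $r:=(2/b)^{1/k}$, so that $r\le1/8$ and $\eta\le1$. Since $n/k>m$, the ball $\frac\kappa2\mathbb B$ contains a set $\Gamma$ of $b^m$ points at mutual distances greater than $6r$.

Assign the $b^m$ values in $\iota(b^{-1}\{0,\dots,b-1\}^m)$ bijectively to the balls $a+r\mathbb B$. Assign the value $pc_{i_j}$ to the point $d_j/2$, for $j\le J$. These balls and points are disjoint, so bump functions with disjoint supports give $\varphi$. The inequality in (A) follows from $-p\le-m-\eta$. $\square$

For type Z we need the following version of the convergence half of the Khintchine-Groshev theorem. We include the standard proof. A *rational plane* is a two-dimensional linear space spanned by rational vectors.

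**Lemma 8.** *Let $n\ge3$ and $\tau>m/(n-2)$. There is a linear map $\Lambda(v,y)=v+\Theta y$ from $\mathbb R^n\times\mathbb R^m$ to $\mathbb R^n$ such that, for every rational plane $V$, the restriction $\Lambda|_V$ is injective and, for some $c_V>0$,*
$$\operatorname{dist}(\Lambda w,\Lambda V)\ge c_V|w|^{-\tau}\qquad\forall w\in\mathbb Z^{n+m}\setminus V.\tag{2}$$

*Proof.* Let $K$ be a uniformly random $m$-dimensional subspace of $\mathbb R^{n+m}$. Almost surely it is the kernel of a map $\Lambda$ of the stated form. There are countably many rational planes, so it suffices to prove the assertions almost surely for a fixed $V$.

Almost surely $K\cap V=\{0\}$, which gives injectivity. Let $\Pi$ be the orthogonal projection onto $V^\perp$. By rotation invariance, $\Pi K$ is a uniformly random subspace of codimension $n-2$ in $V^\perp$. Also, $\Pi\mathbb Z^{n+m}$ is a lattice of rank $n+m-2$. For a nonzero point $\gamma$ of this lattice,
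$$\Pr\{\operatorname{dist}(\gamma,\Pi K)\le|\gamma|^{-\tau}\}=O\big(|\gamma|^{-(1+\tau)(n-2)}\big).$$
These probabilities are summable because $(1+\tau)(n-2)>n+m-2$. Moreover, almost surely no such $\gamma$ lies in $\Pi K$. The Borel-Cantelli lemma thus gives $c_V>0$ with $\operatorname{dist}(\gamma,\Pi K)\ge c_V|\gamma|^{-\tau}$ for all of them.

Finally, $|\Lambda\zeta|\ge\operatorname{dist}(\zeta,K)$ for every $\zeta$, since $\zeta-(\Lambda\zeta,0)\in K$. Hence
$$\operatorname{dist}(\Lambda w,\Lambda V)\ge\operatorname{dist}(w,V+K)=\operatorname{dist}(\Pi w,\Pi K).$$
As $0<|\Pi w|\le|w|$, this proves (2). $\square$

**Lemma 9.** *Suppose that*
$$n\ge3\qquad\text{and}\qquad km<n-\frac{2m}{n+m-2}.\tag{3}$$
*Then some direction system has blocks of type Z of all orders.*

*Proof.* The argument has five steps.

*Step 1 (directions).* The second inequality in (3) is equivalent to $k(1+\frac m{n-2})<\frac{n+m}m$. Choose $\tau$ and $\sigma$ with
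$$\frac m{n-2}<\tau<\sigma,\qquad k(1+\sigma)<\frac{n+m}m,$$
and take $\Lambda$ from Lemma 8.

Choose inductively pairwise linearly independent vectors $w_j=(v_j,\iota^{-1}c_{i_j})\in\mathbb Q^{n+m}$ such that $\{v_j\mid i_j=i\}$ is dense in $\mathbb R^n$ for each $i$. This is possible because each earlier vector excludes at most one value of $v_j$. Put
$$\gamma_j:=1/|\Lambda w_j|,\qquad\omega_j:=\gamma_jw_j,\qquad d_j:=\Lambda\omega_j.$$
The $d_j$ are pairwise independent since $\Lambda$ is injective on rational planes. For a fixed label, $\Lambda w_j-v_j$ is constant. So $(d_j,i_j)$ is a direction system. The linear map $Y(v,y):=\iota(y)$ satisfies
$$(Y\omega_j)_l=-\gamma_j<0\qquad(l\ne i_j).\tag{4}$$

*Step 2 (centres and values).* Fix $J$. For a large integer $q$, put
$$N:=q^m,\qquad b:=q^{n+m},\qquad r:=N^{-1-\sigma},\qquad\Xi:=\{0,\dots,N-1\}^{n+m}.$$
All asymptotic notation refers to $q\to\infty$ with $J$ fixed, and is uniform in the points considered. Indices of directions are at most $J$. We have
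$$br^k\to\infty,\qquad\eta=o(r),\qquad Nr\to0.\tag{5}$$

Choose $\lambda>0$, independent of $q$, so small that all the points
$$a(\xi):=\lambda\Lambda\xi/N\qquad(\xi\in\Xi)$$
lie in $\frac\kappa2\mathbb B$. They form $\Gamma$.

By (3), $n>m$. Write $\xi=(v',v'',y)$, with $m$, $n-m$, and $m$ coordinates. Fix a bijection $\chi$ from $\{0,\dots,N-1\}^{n-m}$ onto $\{0,\dots,q^{n-m}-1\}^m$, and set
$$\psi(\xi):=\iota\Big(\frac yN+\frac{v'}{N^2}+\frac{\chi(v'')}b\Big).$$
Since $b=N^2q^{n-m}$, the map $\psi$ is a bijection onto $\iota(b^{-1}\{0,\dots,b-1\}^m)$. So the sets $\psi(\xi)+b^{-1}P$ have union $P$. Distinct points of $\Xi$ are at distance at least one, and therefore
$$N(\psi(\xi)-\psi(\xi'))=Y(\xi-\xi')+O(|\xi-\xi'|/N).\tag{6}$$

*Step 3 (near crossings lift).* For real $t,t'$, write $s:=Nt/\lambda$ and $s':=Nt'/\lambda$. We claim that
$$|a(\xi)+td_j-a(\xi')-t'd_{j'}|\le6r\quad\Longrightarrow\quad\xi-\xi'=s'\omega_{j'}-s\omega_j+o(1).\tag{7}$$
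Indeed, the vector $\zeta:=\xi+s\omega_j-\xi'-s'\omega_{j'}$ satisfies $|\Lambda\zeta|=O(N^{-\sigma})$. Let $V$ be a plane that is spanned by two of $\omega_1,\dots,\omega_J$ and contains $\omega_j$ and $\omega_{j'}$. It is rational, and
$$\operatorname{dist}(\Lambda(\xi-\xi'),\Lambda V)=O(N^{-\sigma}).$$
Since $|\xi-\xi'|=O(N)$ and $\sigma>\tau$, inequality (2) forces $\xi-\xi'\in V$ for large $q$. Then $\zeta\in V$, and the injectivity of $\Lambda|_V$ gives $\zeta=o(1)$. This proves (7).

Taking $t=t'=0$ in (7) shows that the balls $a(\xi)+3r\mathbb B$, $\xi\in\Xi$, are disjoint. Together with (5), this gives (B1).

*Step 4 (the requirements are consistent at each point).* Consider the compact sets
$$B_\xi:=a(\xi)+\kappa r\mathbb B,\qquad R_{\xi,j}:=B_\xi+[0,1]d_j,\qquad R'_{\xi,j}:=B_\xi+[r,1]d_j.$$
They lie in the interior of $2\mathbb B$. The value $y=\varphi(z)$ must satisfy
$$\begin{aligned}y&=\psi(\xi)&&\text{if }z\in B_\xi,\\ y_l&\le\psi_l(\xi)\quad(l\ne i_j)&&\text{if }z\in R_{\xi,j},\\ y_l&\le\psi_l(\xi)-\eta\quad(l\ne i_j)&&\text{if }z\in R'_{\xi,j},\\ y&=0&&\text{if }|z|\ge2.\end{aligned}\tag{8}$$
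We show that, for each $z$, some $y\in W$ satisfies all of (8). If $z$ lies in no $R_{\xi,j}$, take $y=0$. Otherwise, among all representations $z\in B_\xi+td_j$ with $t\in[0,1]$, choose one with the least $t$. We first meet the requirements that involve this $\xi$.

If $z\notin R'_{\xi,j'}$ for every $j'$, take $y:=\psi(\xi)$. In this case $t<r$, so $s=o(1)$.

Suppose instead that $z\in R'_{\xi,j'}$ for some $j'$. For $t'\ge r$, $t''\in\mathbb R$, and $j''\ne j'$, the definition of $\kappa$ gives $|t'd_{j'}-t''d_{j''}|\ge3\kappa r$. Since $B_\xi$ has diameter $2\kappa r$, it follows that $z\notin R_{\xi,j''}$ for all $j''\ne j'$. Hence $j'=j$, $z\notin B_\xi$, and $t\ge r-2\kappa r\ge r/3$. Take
$$y:=\psi(\xi)+(t/\lambda)Y\omega_j.$$
By (4) and (5), it meets the requirements involving $\xi$.

In both cases the coordinates of $y$ sum to zero, and
$$N(y-\psi(\xi))=sY\omega_j+o(1).\tag{9}$$

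Now let $z\in B_{\xi'}+t'd_{j'}$ with $\xi'\ne\xi$ and $t'\in[0,1]$. Then (7) applies, and $0\le s\le s'$ by the choice of $t$. Since $|\xi-\xi'|\ge1$, we obtain $s'\ge c$ for a constant $c>0$ independent of $q$, and $|\xi-\xi'|=O(s')$. In particular $t'$ cannot be zero, so $z\notin B_{\xi'}$. Combining (6), (7), and (9) gives
$$N(y-\psi(\xi'))=s'Y\omega_{j'}+o(s').$$
By (4) and (5), for large $q$,
$$y_l-\psi_l(\xi')\le-\frac{c\gamma_{j'}}{2N}\le-\eta\qquad(l\ne i_{j'}).$$
Thus $y$ satisfies (8).

Finally, replace each coordinate of $y$ by the nearest point of $[-p,p^2]$. This fixes $P$, and all the upper bounds in (8) are at least $-p$ once $\eta\le1$. So (8) is preserved. If no coordinate is lowered, the sum stays nonnegative. If one is lowered, the new sum is at least $p^2-p(p-1)>0$. Hence the new vector lies in $W$.

*Step 5 (smoothing).* Only finitely many closed sets occur in (8). Each $z$ therefore has a neighbourhood meeting only those sets that contain $z$. The vector found in Step 4 satisfies (8) throughout this neighbourhood. The requirements (8) and the set $W$ are convex, so a smooth partition of unity combines these vectors into a $C^\infty$ map $\varphi:\mathbb R^n\to W$ satisfying (8) everywhere. This gives (B2) and (Z). $\square$

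We now assemble the blocks into optimization problems.

**Theorem 10** (qualification on a whole front). *Let $T$ be the unit sphere of $\mathbb R^n$ and $g_t(x):=\langle t,x\rangle-1$, so that $M=\mathbb B$. Assume (3). Then:*

(i) *there are $C^k$ objectives with Pareto front $\{y\ge0\mid\sum_iy_i^{1/(k+1)}=1\}$ such that SZCQ holds at every efficient solution;*

(ii) *there are Lipschitz objectives with Pareto front $\Delta:=\{y\ge0\mid\sum_iy_i=1\}$ such that SZCQ and $\mathfrak A$ hold at every efficient solution.*

*If (3) is weakened to $n>km$, both assertions hold with SACQ in place of SZCQ.*

*Proof.* Use Lemma 9, or Lemma 7 for the last assertion, to fix a direction system and one block of each order.

*Step 1 (iteration).* Choose nondecreasing orders $J_\nu\to\infty$ so slowly that the corresponding blocks $(b_\nu,r_\nu,\Gamma_\nu,\varphi^\nu)$ satisfy $\|\varphi^\nu\|_{C^k}=O(\nu)$. Put
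$$\kappa_\nu:=\kappa(J_\nu),\qquad\rho_\nu:=r_1\cdots r_\nu,\qquad h_\nu:=(b_1\cdots b_\nu)^{-1},\qquad\rho_0=h_0:=1.$$
Let $X_0:=\{0\}$ and $X_\nu:=X_{\nu-1}+\rho_{\nu-1}\Gamma_\nu$. By (B1) and induction, the balls $c+3\rho_\nu\mathbb B$, $c\in X_\nu$, are disjoint. Define
$$\Phi^\nu(z):=h_{\nu-1}\sum_{c\in X_{\nu-1}}\varphi^\nu\Big(\frac{z-c}{\rho_{\nu-1}}\Big),\qquad\Phi:=\sum_{\nu\ge1}\Phi^\nu.$$
The terms of $\Phi^\nu$ have disjoint supports, so $\Phi^\nu$ takes values in $h_{\nu-1}W$. By (B1), $h_\nu\le2^{-\nu}\rho_\nu^k$, whence $\|\Phi^\nu\|_{C^k}=O(\nu2^{-\nu})$. Thus $\Phi$ is of class $C^k$, and $\sum_l\Phi_l\ge0$. Moreover, for all $z$, $x$, $l$, and $\nu$,
$$\sum_{\mu>\nu}|\Phi^\mu_l(z)-\Phi^\mu_l(x)|\le2(p^2+p)h_\nu\le3p^2h_\nu.\tag{10}$$

Let $E$ be the set of all sums $x=\sum_{\nu\ge1}\rho_{\nu-1}a_\nu$ with $a_\nu\in\Gamma_\nu$. It is compact and totally disconnected. The partial sums $x_\nu$, with $x_0=0$, satisfy
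$$|x-x_\nu|\le\tfrac23\kappa_{\nu+1}\rho_\nu.\tag{11}$$
In particular, $E\subset\frac13\mathbb B$. By (B2) and (11), each $\Phi^\nu$ is constant near $x$, and $\Phi(x)=\sum_\nu h_{\nu-1}\varphi^\nu(a_\nu)$. Iterating the covering in (B2) gives $\Phi(E)=P$.

*Step 2 (descent).* Fix $x\in E$ and $j$. We find points $z$ and levels $\nu$ such that
$$|z-x|<\rho_{\nu-1},\qquad\Phi_l(z)\le\Phi_l(x)-2h_\nu\quad(l\ne i_j).\tag{12}$$

For blocks of type Z, choose $\nu_0$ with $J_{\nu_0}\ge j$. Let $z=x+td_j$ with any $0<t\le\kappa_{\nu_0}\rho_{\nu_0}/3$, and define $\nu>\nu_0$ by $\rho_\nu\le t<\rho_{\nu-1}$. For $l\ne i_j$, the difference $\Phi_l^\mu(z)-\Phi_l^\mu(x)$ is:

- zero for $\mu\le\nu_0$, by (B2) and (11);
- nonpositive for $\nu_0<\mu<\nu$, by the first inequality in (Z);
- at most $-4p^2h_\nu$ for $\mu=\nu$, by the second inequality in (Z).

Adding (10) gives (12).

For blocks of type A, take any $\nu$ with $J_\nu\ge j$, and let $z=z_\nu:=x_{\nu-1}+\rho_{\nu-1}d_j/2$. For $\mu<\nu$, both $x$ and $z$ lie in $x_\mu+\rho_\mu\mathbb B$, where $\Phi^\mu$ is constant. By (A), level $\nu$ contributes at most $-4p^2h_\nu$. So (10) and (11) again give (12). Also, $2(z_\nu-x)/\rho_{\nu-1}\to d_j$, because $\kappa_\nu\to0$.

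In both cases the points $z$ lie in $\mathbb B$.

*Step 3 (removing the other efficient solutions).* For $\mu\ge1$, choose a smooth function $\theta_\mu:\mathbb R^n\to[0,1]$ equal to $0$ where $\operatorname{dist}(\cdot,E)\le\rho_\mu$ and to $1$ where $\operatorname{dist}(\cdot,E)\ge2\rho_\mu$. Choose $0<\varepsilon_\mu\le h_\mu/2$ so small that $\theta:=\sum\varepsilon_\mu\theta_\mu$ converges in $C^k$. Then $\theta$ vanishes exactly on $E$, and
$$\theta(z)\le h_\nu\quad\text{whenever }\operatorname{dist}(z,E)<\rho_{\nu-1}.\tag{13}$$

For any function $\vartheta$ with $\theta\le\vartheta\le2\theta$, consider the objectives
$$\bar f_i:=\max\{(\Phi+e_p)_i+\vartheta,\ 0\}.$$
They are nonnegative and satisfy $\sum_i\bar f_i\ge1+p\vartheta$. Since $\Delta\subseteq P+e_p$, every point of $\Delta$ is attained on $E$. A nonnegative vector $y$ with $\sum y_i>1$ is dominated by $y/\sum y_i\in\Delta$. Hence the Pareto front is $\Delta$, and all efficient solutions lie in $E$.

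For $x\in E$, inequalities (12) and (13) place the points $z$ of Step 2 in $Q^{i_j}(x)$. Therefore $d_j\in D(Q^{i_j}(x),x)$ for type Z, and $d_j\in C(Q^{i_j}(x),x)$ for type A. By the density of the directions, the right-hand side of SZCQ, respectively SACQ, is all of $\mathbb R^n$.

*Step 4 (choice of the objectives).* For (i), take $\vartheta=\theta$ and $f_i:=\bar f_i^{\,k+1}$. These functions are of class $C^k$. They have the same efficient solutions and the same sets $Q^i$ as $\bar f$.

For (ii), choose finite sets $\Omega_\nu\subset\mathbb R^n\setminus E$ within Hausdorff distance $1/\nu$ of $E$, and let $\Omega$ be their union. Every point $z_0\in\Omega$ is isolated in $\Omega$, so
$$\theta':=\min\{\theta,\operatorname{dist}(\cdot,\Omega)\}$$
agrees with $|\cdot-z_0|$ near $z_0$. By Theorem 1(i), $\mathbb B\subseteq\partial_c\theta'(x)$ for every $x\in E$.

Take $\vartheta=\theta+\theta'$ and $f:=\bar f$. At an efficient solution $x$, some $f_i(x)$ is positive. Also $\nabla(\Phi_i+\theta)(x)=0$, since every term of both series is constant near $x$. Hence $\mathbb B\subseteq\partial_cf_i(x)$. It follows that $F_x^-=\{0\}$, so $\mathfrak A$ holds. $\square$

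*Proof of Theorem 3.* If $n\le km$, Theorem 5(ii) gives $\mathcal H^m(f(S_A))=0$. For Lipschitz objectives and $n\le m$, Theorem 5(i) gives the same conclusion. Thus $n_Z\ge n_A\ge km+1$. Theorem 5(iii) gives $n_Z\ge3$.

The constraints in Theorem 10 are linear, so all feasible points there are nondegenerate. That theorem gives $n_A\le km+1$. Condition (3) always holds for $n=km+2$, because $2m/(n+m-2)<2$. For $n=km+1$, its second inequality reads $2m<km+m-1$. This is equivalent to $(k-1)m\ge2$, which also implies $n\ge3$. These facts prove (i) and (ii). Theorem 10(ii) supplies the upper bounds in (iii). $\square$

*Remark 11.* The efficient solutions in Theorem 10 are interior points of $M$. For convex $M$, $C^k$ objectives, and $n=km+1$, the use of interior points cannot be avoided. Bounded parts of the boundary of $M$ are covered by $O(\rho^{1-n})$ sets of diameter $\rho$, so the proof of Theorem 5(ii) shows that boundary points of $S_A$ contribute an $\mathcal H^m$-null set of values.

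*Remark 12.* We have not decided whether $n_Z(1,p)$ equals $p$ or $p+1$ for $p\ge3$, nor the same question for Lipschitz objectives, nor whether $n_Z(2,2)$ equals $3$ or $4$. These are the only cases that Theorem 3 leaves open. By Theorem 3(ii), a better lower bound would have to use more than contingent cones, as Theorem 5(iii) does.
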